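# Non-Stationary Dueling Convex Optimization: The Power of a Second Duel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the loss changes every round and the learner sees only noisy signs of loss differences. Saha, Koren and Mansour (2021) showed that the minimizer of the average loss cannot be identified in this model. We determine how close one can get, and the answer depends sharply on whether each loss is queried once or twice.

Consider $[0,1]$-valued convex losses on the simplex with $m$ vertices. With one duel per round, the optimal long-run average regret is $1/2-O(1/m)$, but reaching any constant below $1$ takes $2^{\Omega(m^{1/4})}$ rounds. With two duels per round, a multiplicative weights algorithm reaches $1/4+\epsilon$ in $\tilde O(m^2)e^{O(1/\epsilon)}$ rounds, against an adaptive adversary and without smoothness. No learner beats $1/4$, even if it is told the complete ordering induced by every loss. The same run attains the optimal factor $e^{1/e}+O(\epsilon)$ for the geometric mean of the utilities, for which $\Omega(m^2)$ rounds are necessary. Two duels also suffice, with a polynomial horizon, on Euclidean balls and cubes.

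## 1. Introduction

A system that learns from preferences seldom hears from the same person twice. Each visitor has their own objective, compares a few proposed decisions, and leaves. Even if every objective is convex, the learner faces a sequence of different functions and receives only a few bits about each.

Saha et al. (2021) formalized this problem as dueling convex optimization. They observed that comparisons hide the scale of each function, and gave a two-point example in which error below $10^{-4}$ is impossible. They then restricted attention to a single fixed function. Their example leaves open what comparisons *can* achieve when the function changes, how fast, and whether the guarantee deteriorates with the dimension. We address all three questions.

**Problem Formulation (informal).** In round $t$ the learner commits to a decision $x_t$ and asks a few noisy comparisons about an unknown convex loss $f_t$ with values in $[0,1]$. We measure its *average regret* against the best fixed decision. We also measure the *Nash ratio*: the factor by which the best fixed decision improves the geometric mean of the utilities $1-f_t$. Like the feedback, the Nash ratio is unchanged when each utility is rescaled separately.

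**Our contributions.** On the simplex with $m$ vertices, the results are as follows.

| Duels per loss | Horizon | Average regret | Nash ratio | Source |
|---|---|---|---|---|
| 0 | any | $\le 1-1/m$ | $\le m$ | play the barycenter |
| 1 | $\mathrm{poly}(m)$ | $\ge 1-o(1)$ | $\ge m/\mathrm{polylog}\,m$ | Thm. 4 |
| 1 | unbounded | $1/2-O(1/m)$ | $\Theta(\sqrt m)$ | Thm. 3 |
| **2** | $\tilde O_\epsilon(m^2)$ | $\le 1/4+\epsilon$ | $\le e^{1/e}+\epsilon$ | Thm. 9 |
| unlimited | unbounded | $\ge 1/4$ | $\ge e^{1/e}-o(1)$ | Thm. 2 |

- Our main result (Thm. 9) is that two noisy local comparisons per loss are as useful, in the worst case, as the entire ordering. It holds on every polytope and needs no knowledge of the noise level.
- One comparison per loss is almost useless at polynomial horizons (Thm. 4). This holds even for noiseless feedback and i.i.d. losses, with one decision that is nearly perfect for almost all of them.
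- The quadratic dependence on $m$ is optimal for the Nash ratio, for any constant number of duels (Thm. 5).
- The main tool is an exact identity (Thm. 7). It expresses a nonlinear normalization of the gradient through the sign and the logarithm of one Cauchy projection. One duel measures the sign, and two measure the logarithm.
- The optimal constants are also attained at polynomial horizons on every zonoid with two duels per round, and on every $d$-dimensional convex body with $\tilde O(d)$ duels per round (Thm. 11).

**Related work.** For a fixed function, comparison-based optimization was studied by Jamieson et al. (2012) and Saha et al. (2021), and near-optimal smooth rates are now known (Richtárik & Mahran, 2026). For changing functions, Lu et al. (2026) obtain vanishing regret under a smooth link, whose response probabilities reveal the size of loss differences. Chen et al. (2026) estimate gradients under such links. They also show that sign feedback does not identify even the gradient direction of a stochastic objective.

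The closest work on one versus two comparisons is by Ge et al. (2026), who consider i.i.d. linear utilities of unit norm. They show that one comparison per voter identifies the mean but not the second moment, and that two identify the distribution. They use moments to optimize welfare objectives, including Nash welfare. Their antipodal example also underlies our Thm. 3(a). In their model the ordering determines the utility, so the obstruction of Saha et al. does not arise. We allow arbitrary scales, arbitrary concave utilities and adversarial sequences.

The loss caused by ordinal information is called distortion in voting theory (Procaccia & Rosenschein, 2006). Additive and Nash versions over finitely many candidates appear in Kahng & Kehne (2022) and Ebadian et al. (2022). Our use of personalized prices comes from Lindahl equilibrium and its core property (Foley, 1970; Fain et al., 2016). The factor $e^{1/e}$ is already known as the Nash welfare guarantee of Fisher equilibria (Garg et al., 2025) and of Lindahl equilibria (Tao & Zheng, 2025). Our contribution is to reach it online from two bits per function, without monotone utilities.

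Among techniques, Cauchy projections as sketches of the $\ell_1$ norm are due to Indyk (2006). Thm. 4 follows the dual polynomial approach to discrepancy and correlational query bounds (Sherstov, 2011; Feldman, 2011), with square-spaced nodes as in Špalek (2008).

## 2. Preliminaries and Problem Statement

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathcal B$ for the Euclidean unit ball. The simplex $\Delta_m$, $m\ge2$, has vertices $e_j$ and is viewed inside its affine hull. We put $x(S)=\sum_{j\in S}x_j$ and $\mathrm{sign}(0)=0$. Logarithms are natural, $\epsilon\in(0,1/10]$ and $\delta\in(0,1/2]$.

**Problem Setup.** The decision set is a convex body $\mathcal D\subset\mathbb R^d$. In round $t\in[T]$, the environment picks a convex $f_t:\mathcal D\to[0,1]$ that is not identically $1$. The utility $u_t=1-f_t$ is therefore concave, nonnegative, and positive in the interior. The learner commits to $x_t\in\mathcal D$ and then asks $b$ duels about $f_t$.

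The correct answer to $\mathrm{duel}(x,y)$ is $+1$ if $f_t(y)<f_t(x)$ and $-1$ otherwise. Each answer is flipped independently with probability $1/2-\nu$, where $\nu\in(0,1/2]$. For $b=1$ this is the feedback of Saha et al. (2021). We consider their two non-stationary setups.

1. *Stochastic:* the $f_t$ are i.i.d. All our lower bounds hold here, for every $\nu$.
2. *Adversarial:* $f_t$ may depend on all earlier rounds, but not on the learner's randomness in round $t$. All our upper bounds hold here.

Let $\mathrm{cmp}(x,y)$ return $\mathrm{duel}(x,y)$ or $-\mathrm{duel}(y,x)$ with equal probability. This costs one duel and treats ties symmetrically:
$$\mathbb E\,\mathrm{cmp}(x,y)=2\nu\,\mathrm{sign}(u_t(y)-u_t(x)),\qquad \mathbb E[-\mathrm{duel}(x,x)]=2\nu. \tag{1}$$

**Objective.** Let $R_t(y)=u_t(y)/u_t(x_t)\in[0,\infty]$, with $0/0=1$. Define
$$\mathrm{Reg}=\sup_{y\in\mathcal D}\frac1T\sum_t\big(f_t(x_t)-f_t(y)\big),\qquad \mathrm{Nash}=\sup_{y\in\mathcal D}\Big(\prod_tR_t(y)\Big)^{1/T}.$$
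In the stochastic setup, convexity shows that the average of the $x_t$ has expected optimization error at most $\mathbb E\,\mathrm{Reg}$. We control both objectives through the *improvement index*
$$\mathrm{Imp}=\sup_{y\in\mathcal D}\frac1T\sum_tR_t(y)\,\mathbf 1(R_t(y)>1).$$

**Lemma 1.** *We have $\mathrm{Reg}\le \mathrm{Imp}/4$ and $\log\mathrm{Nash}\le \mathrm{Imp}/e$. For $r>1$, no fixed decision improves the utility by a factor $r$ in more than an $\mathrm{Imp}/r$ fraction of the rounds.*

*Proof.* Rounds with $R=R_t(y)\le1$ contribute at most zero to the regret and to the log ratio. If $R>1$, then $f_t(x_t)-f_t(y)=u_t(y)(1-1/R)\le1-1/R\le R/4$, and $\log R\le R/e$. The last claim is Markov's inequality. ∎

## 3. What Non-stationarity Rules Out

Each lower bound uses a prior over stochastic instances, with a comparator $y^*$ for each instance. We say that the prior *forces* regret $a$ and Nash ratio $a'$ in round $t$ if every learner has
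$$\mathbb E[f_t(x_t)-f_t(y^*)]\ge a,\qquad \mathbb E\log R_t(y^*)\ge\log a'.$$
Averaging over $t$ bounds the worst-case $\mathbb E\,\mathrm{Reg}$ and $\mathbb E\log\mathrm{Nash}$ from below. Taking $x_{T+1}$ to be the final output covers the optimization objective of Saha et al. (2021).

### 3.1. Any number of duels

**Theorem 2** (Limit of ordinal feedback). *Let $1\le k<m'\le m$, $p=k/m'$ and $\kappa\in(0,1)$. Some prior on $\Delta_m$ forces regret $p(1-p)-\kappa$ and Nash ratio $(1-\kappa)p^{-p}$ in every round, even if the complete ordering of $f_t$ is revealed after round $t$.*

As $\kappa\to0$, the choice $p=1/2$ gives $1/4$, and $p\to1/e$ gives $e^{1/e}$. By Lem. 1, no learner can guarantee $\mathbb E\,\mathrm{Imp}$ below $1$ on all instances.

*Proof.* Hide a uniform $j\in[m']$ and let $y^*=e_j$. In each round draw a uniform $k$-subset $S\subset[m']$. Set $u(x)=x(S)$ if $j\in S$, and $u(x)=1-\kappa+\kappa x(S)$ otherwise.

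The ordering depends only on $S$, so $x_t$, $j$ and the current $S$ are independent. The event $j\in S$ has probability $p$. Conditionally on it, $S$ is still uniform and independent of $x_t$, so $u(y^*)=1$ and $\mathbb E\,u(x_t)\le p$. Jensen's inequality then gives conditional expected log ratio at least $\log(1/p)$. On the complement, $u(y^*)=1-\kappa$ and $u(x_t)\le1$. ∎

### 3.2. One duel per function

**Theorem 3** (One duel, unbounded horizon). *Let $b=1$.*

*(a) On $\Delta_m$, priors force regret arbitrarily close to $\frac12(1-\frac1m)$ and Nash ratio arbitrarily close to $\sqrt m$, in every round.*

*(b) On every convex body, once $T\ge(d/\epsilon)^{O(d)}\nu^{-2}\log(1/\delta)$, each of the guarantees $\mathrm{Reg}\le\frac12+\epsilon$ and $\mathrm{Nash}\le(2+\epsilon)\sqrt{d+1}$ is achievable with probability $1-\delta$.*

*Proof of (a).* Hide a uniform $j\in[m]$ and let $y^*=e_j$. In each round draw $\zeta$ uniformly from $[\frac12,1]^m$ and put $\ell(x)=(1-\kappa)x_j+\kappa\,\zeta\cdot x$. Take $u=\ell$ or $u=1-\kappa\ell$ with equal probability.

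The two orderings are opposite, and two distinct queried points tie with probability zero. Every such duel is thus a fair coin, so $x_t$ is independent of $j$. When $u=\ell$, we have $u(y^*)\ge1-\kappa$ and $\mathbb E\,u(x_t)\le1/m+\kappa$. Otherwise $u$ takes values in $[1-\kappa,1]$. Apply Jensen's inequality and let $\kappa\to0$. ∎

Part (b), proved in Appendix A, learns a von Neumann winner (Dudík et al., 2015) over an exponentially large net. The next theorem shows that no polynomial horizon can replace it.

**Theorem 4** (One duel, short horizon). *Let $b=1$ and $\eta\in(0,1/4)$. Let $D\ge1$ be an integer with $m\ge10^4D^4/\eta^5$. There is a prior on $\Delta_m$, with utilities in $[\frac1{4m},1]$, such that for every learner and every $t\le\eta2^D$, with probability at least $1-4\eta$,*
$$u_t(y^*)\ge1-\eta\qquad\text{and}\qquad u_t(x_t)\le\frac{10^4D^4}{\eta^5m}.$$

**Remark 1.** For fixed $\eta$, take $D=\lfloor(\eta^6m)^{1/4}/10\rfloor$. This forces regret $1-10\eta$ for $2^{\Omega(m^{1/4})}$ rounds. During that time $y^*$ beats the learner's randomized decision with probability $1-4\eta$, so even a crude von Neumann winner is out of reach.

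Alternatively, take $\eta=1/\log m$ and $D=\lceil\log^2m\rceil$. Since $|\log R_t|\le\log 4m$, the failure event costs only $O(1)$ in expected log ratio. This forces regret $1-o(1)$ and Nash ratio $\Omega(m/\log^{13}m)$ for $m^{\Omega(\log m)}$ rounds.

*Proof.* The idea is that a few nearly constant functions can cancel almost all the signal of the others, in every duel.

*Step 1: extrapolation weights.* Let $\rho_0=\eta/(10D^2)$ and $\rho_i=i^2/(2D^2)$ for $i\in[D]$. The Lagrange weights $c_i=\prod_{l\ne i}\rho_l/(\rho_l-\rho_i)$, with $0\le i,l\le D$, satisfy
$$\sum_ic_i\rho_i^s=\mathbf 1(s=0),\qquad 0\le s\le D. \tag{2}$$
Clearly $c_0\ge1$. For $i\ge1$,
$$|c_i|=\frac1{5i^2/\eta-1}\cdot\frac{2\,D!^2}{(D-i)!\,(D+i)!}\le\frac{\eta}{2i^2}.$$
Hence $Z=\sum_i|c_i|$ satisfies $c_0/Z\ge1-\eta$.

*Step 2: the instance.* Let $k=\lceil40D^2/\eta^2\rceil$ and $q=\lfloor m/k\rfloor$, so that $q\ge m\eta^2/(82D^2)\ge4$. Label $kq$ of the vertices by $[k]\times[q]$. Hide a uniform $Y\in[q]^k$, and let $y^*$ be uniform on the vertices $(h,Y_h)$, $h\in[k]$.

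In each round draw $I=i$ with probability $|c_i|/Z$. Draw $S\in[q]^k$ with independent coordinates: $S_h$ copies $Y_h$ with probability $\rho_I$ and is uniform otherwise. With $\zeta$ uniform on $[\frac12,1]^m$, put
$$\ell(x)=\Big(1-\frac1q\Big)\sum_hx_{h,S_h}+\frac{\zeta\cdot x}q\in\Big[\frac1{2q},1\Big],$$
$$u=\frac{\ell}{\ell+\eta\rho_0/4}\ \text{ if }I=0,\qquad u=1-\frac1q+\mathrm{sign}(c_I)\frac{\ell}{q}\ \text{ if }I\ge1.$$
Each $u$ is concave, takes values in $[\frac1{4m},1]$, and orders points as $\mathrm{sign}(c_I)\,\ell$ does.

*Step 3: duels reveal almost nothing.* A duel of a point with itself is independent of $Y$. For a duel $(x,x')$ of distinct points, ties have probability zero. Put $F(S)=\mathbb E_\zeta\,\mathrm{sign}(\ell(x')-\ell(x))\in[-1,1]$.

Let $F=\sum_sF_s$ be the orthogonal decomposition of $F$ by degree on $[q]^k$. Resampling with copying probability $\rho$ multiplies $F_s$ by $\rho^s$ (O'Donnell, 2014, Ch. 8). By (2), the mean answer is $2\nu\mu_Y$, where
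$$\mu_Y=\frac1Z\sum_ic_i\sum_s\rho_i^sF_s(Y)=\frac{\mathbb EF}Z+\sum_{s>D}\frac{\sum_ic_i\rho_i^s}{Z}F_s(Y).$$
All $\rho_i\le1/2$, so orthogonality gives $\mathbb E_Y|\mu_Y-\mathbb EF/Z|\le2^{-D}$.

Consider a reference run in which each such duel is answered with mean $2\nu\,\mathbb EF/Z$. Its queries and its decisions $x_t^0$ are independent of $Y$. Couple it with the real run, using the same internal randomness and maximally coupled answers. The first disagreement occurs in any given round with probability at most $2^{-D}$. Thus $\Pr(x_t\ne x_t^0)\le\eta$.

*Step 4: the utilities.* The current $S$ is uniform and independent of $x_t^0$. So $\mathbb E\,\ell(x_t^0)\le2/q$, and $\Pr(\ell(x_t^0)>2/(q\eta))\le\eta$.

The number of $h$ with $S_h=Y_h$ dominates a $\mathrm{Bin}(k,\rho_0)$ variable. By Chebyshev's inequality it is below $k\rho_0/2$ with probability at most $4/(k\rho_0)\le\eta$. Otherwise $\ell(y^*)\ge\rho_0/4$. Finally, $\Pr(I\ne0)\le\eta$.

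Outside these four failure events, $u(y^*)\ge1/(1+\eta)$ and
$$u(x_t)\le\frac{2}{q\eta}\cdot\frac{4}{\eta\rho_0}=\frac{80D^2}{q\eta^3}\le\frac{10^4D^4}{\eta^5m}.\qquad∎$$

### 3.3. A constant number of duels

**Theorem 5** (Quadratic horizon). *Let $2\le q\le m$ be an integer. With $b$ duels per round, some prior on $\Delta_m$ forces Nash ratio $\sqrt q/2$ in every round $t\le m^2/(2^bq^5)$.*

The proof, in Appendix A, adapts the standard argument for communication-constrained distribution estimation (see Acharya et al., 2022).

## 4. Estimating a Price Vector using Two Comparisons

Saha et al. (2021) replace the gradient by its Euclidean normalization. That normalization is odd, so opposite preferences cancel. We use instead a vector of prices for the vertices. The current point will cost about $1$, and any point that multiplies the utility by $R>1$ will cost at least about $R$.

Fix $z\in\Delta_m$ with positive coordinates, and $x\in\Delta_m$ with $|x_j-z_j|\le\epsilon z_j$ for all $j$. Let $u$ be a utility that is differentiable at $x$, and let $\ell$ be its affine tangent there. Then $\ell\ge u\ge0$ on $\Delta_m$ and $\ell(x)=u(x)>0$. Since $\ell(y)=\sum_jy_j\ell(e_j)$, we also have $|\ell(x)-\ell(z)|\le\epsilon\,\ell(z)$. Define
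$$n_j=\ell(e_j)/\ell(z)-1,\qquad\text{so that}\qquad n_j\ge-1,\quad n\cdot z=0. \tag{3}$$

Comparisons reveal $n$ only up to a positive factor. We therefore stretch $n$ until the vector $\mathbf 1+\tau n$ starts to have negative coordinates, which its weighted $\ell_1$ norm detects. Put $\lambda=1/\epsilon$ and
$$L(\tau)=\sum_jz_j|1+\tau n_j|,\qquad F(\tau)=e^{-\lambda(L(\tau)-1)},\qquad \phi(v)=|v|+\epsilon e^{-\lambda|v|}.$$
Suppose $n\ne0$. Then $L$ is convex, equals $1$ on $[0,1]$, and grows linearly at infinity. So $\omega=-dF$ is a probability measure on $[1,\infty)$. Under $\omega$ the variable $\lambda(L-1)$ is standard exponential, whence $\int L\,d\omega=1+\epsilon$. The *price vector* is
$$G_j=\int\phi(1+\tau n_j)\,d\omega(\tau). \tag{4}$$
If $n=0$, set $G_j=\phi(1)$ for all $j$.

**Lemma 6.** *We have $G\ge0$ and $z\cdot G\le1+2\epsilon$. If $y\in\Delta_m$ has $R=u(y)/u(x)>1$, then $y\cdot G\ge(1-2\epsilon)R$.*

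*Proof.* The first two claims follow from $0\le\phi(v)\le|v|+\epsilon$. If $R>1$, then
$$n\cdot(y-x)=\frac{\ell(y)-\ell(x)}{\ell(z)}\ge(1-\epsilon)(R-1)>0,$$
so $n\ne0$. For $\tau\ge1$ and $v=\mathbf 1+\tau n$,
$$y\cdot v=z\cdot v+(x-z)\cdot v+(y-x)\cdot v\ge1-\epsilon L(\tau)+(1-\epsilon)(R-1).$$
Use $\phi(v_j)\ge v_j$ and integrate against $\omega$. ∎

We now express $G$ through one random projection of $n$. For $s>0$ let
$$\varrho_s(w)=\frac{s}{\pi(s^2+w^2)},\qquad \chi_s(w)=\frac w\pi\Big(\frac1{s^2+w^2}-\frac1{(s+\lambda)^2+w^2}\Big).$$
Let $\mathcal C_z$ be the law of a vector $w\in\mathbb R^m$ with independent Cauchy coordinates of densities $\varrho_{\lambda z_j}$. With $\alpha=\sum_jw_j$, define the following weights, all computable by the learner:
$$A_j=\frac{\chi'_{\lambda z_j}(w_j)}{\varrho_{\lambda z_j}(w_j)},\qquad B_j=\frac{\chi_{\lambda z_j}(w_j)}{\varrho_{\lambda z_j}(w_j)},$$
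$$C_j=A_j\cos\alpha-B_j\sin\alpha,\qquad S_j=A_j\sin\alpha+B_j\cos\alpha. \tag{5}$$

**Theorem 7** (Sign–logarithm identity). *For $w\sim\mathcal C_z$ we have $|C_j|,|S_j|\le2/z_j$ and $\mathbb EC_j=0$. If $n\ne0$, then*
$$G_j-\phi(1)=-e^{\lambda}\,\mathbb E\Big[C_j\log|n\cdot w|+\frac\pi2S_j\,\mathrm{sign}(n\cdot w)\Big].$$

*Proof.* Let $s=\lambda z_j\le\lambda$. Direct calculation gives $|\chi_s'|\le2\varrho_s/s$ and
$$\frac{|\chi_s(w)|}{\varrho_s(w)}=\frac{|w|}{s}\cdot\frac{(s+\lambda)^2-s^2}{(s+\lambda)^2+w^2}\le\frac{s+\lambda}{2s}.$$
Thus $|A_j|,|B_j|\le1/z_j$, which gives the bounds on $C_j$ and $S_j$.

Next, $\phi'(v)e^{-s|v|}=\mathrm{sign}(v)\big(e^{-s|v|}-e^{-(s+\lambda)|v|}\big)$. Fourier inversion gives the first two identities below, and integration by parts gives the third:
$$\int\varrho_s(w)e^{iwv}dw=e^{-s|v|},\qquad \int\chi_s(w)e^{iwv}dw=i\phi'(v)e^{-s|v|},$$
$$\int\chi_s'(w)e^{iwv}dw=v\phi'(v)e^{-s|v|}.$$
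Take $v=\mathbf 1+\tau n$ and $\beta=n\cdot w$, so that $w\cdot v=\alpha+\tau\beta$. By independence of the coordinates,
$$\mathbb E[A_j\cos(\alpha+\tau\beta)]=v_j\phi'(v_j)e^{-\lambda L(\tau)},\qquad \mathbb E[B_j\sin(\alpha+\tau\beta)]=\phi'(v_j)e^{-\lambda L(\tau)}.$$
Subtracting and using $v_j-1=\tau n_j$ yields
$$\tau n_j\,\phi'(1+\tau n_j)F(\tau)=e^\lambda\,\mathbb E[C_j\cos\tau\beta-S_j\sin\tau\beta]. \tag{6}$$
At $\tau=0$ this says $\mathbb EC_j=0$. We may therefore replace $\cos\tau\beta$ by $\cos\tau\beta-1$ in (6).

Let $n\ne0$, so that $\beta$ is a nondegenerate Cauchy variable. Multiply (6) by $e^{-\kappa\tau}/\tau$, where $0<\kappa\le1$, and integrate over $\tau>0$. Fubini's theorem applies because $|\cos a-1|,|\sin a|\le2|a|^{1/2}$ and $\mathbb E|\beta|^{1/2}<\infty$. The standard Laplace transforms give
$$\int_0^\infty e^{-\kappa\tau}n_j\phi'(1+\tau n_j)F(\tau)\,d\tau=-e^\lambda\,\mathbb E\Big[\frac{C_j}2\log\frac{\kappa^2+\beta^2}{\kappa^2}+S_j\arctan\frac\beta\kappa\Big].$$
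The denominator $\kappa^2$ inside the logarithm can be dropped, since $\mathbb EC_j=0$.

Now let $\kappa\to0$. The left integrand is dominated by the integrable function $|n_j|F$. On the right, $|\log(\kappa^2+\beta^2)|\le|\log\beta^2|+\log(1+\beta^2)$, which is integrable. So the right side tends to the claimed expectation. The left side tends to $\int_0^\infty F\,d\phi(1+\tau n_j)$, which equals $G_j-\phi(1)$ by integration by parts. ∎

The second duel supplies the logarithm. For nonzero $\beta,\beta'$,
$$\mathrm{sign}(\beta+e^\theta\beta')\,\mathrm{sign}(\beta-e^\theta\beta')=\mathrm{sign}\big(\log|\beta/\beta'|-\theta\big). \tag{7}$$
If $\beta'$ is an independent copy of $\beta$, the unwanted term $\log|\beta'|$ disappears because $\mathbb EC_j=0$.

It remains to read signs of directional derivatives from finite comparisons. At a random point, this needs no smoothness.

**Lemma 8.** *Let $u$ be concave on $z+(r+\gamma)\mathcal B\subset\mathbb R^d$, let $a$ be a fixed unit vector, and let $x$ be uniform in $z+r\mathcal B$. Then $u$ is almost surely differentiable at $x$, and*
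$$\Pr\big(\mathrm{sign}(u(x+\gamma a)-u(x))\ne\mathrm{sign}(\nabla u(x)\cdot a)\big)\le\gamma d/r.$$

*Proof.* Concave functions are differentiable almost everywhere. On a line parallel to $a$, the function is strictly increasing, then constant, then strictly decreasing, with some pieces possibly empty. The signs agree unless $[x,x+\gamma a]$ contains one of the two breakpoints.

The bad set thus has length at most $2\gamma$ on each line. Its volume is at most $2\gamma V$, where $V$ is the $(d-1)$-volume of a central section of $r\mathcal B$. The ball contains the double cone over that section, of volume $2rV/d$. ∎

## 5. Polytope Case: Analysis for Two Noisy Duels with Multiplicative Weights

Let $\mathcal D$ be the convex hull of $m$ points. Composing each loss with the affine map from $\Delta_m$ onto $\mathcal D$ preserves convexity and all three objectives. So we assume $\mathcal D=\Delta_m$.

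**Algorithmic ideas.** We run multiplicative weights on the vertices, with the price $G_j$ as the gain of vertex $j$. By Lem. 6 the learner's own gain is at most about $1$ per round. Low regret then implies that every fixed decision has average price at most about $1$, and Lem. 6 turns this into a bound on $\mathrm{Imp}$. In each round, a coin decides which term of Thm. 7 is estimated. The parameters are
$$M=\frac2\epsilon+2\log\frac{24m}{\epsilon^2},\quad \Lambda=\frac{2Mm}\epsilon,\quad r=\frac{\epsilon^2}m,\quad \gamma=\frac{\epsilon re^{-\lambda}}{16\Lambda m},\quad \eta=\frac1\Lambda\sqrt{\frac{2\log m}T}.$$

**Algorithm 1** Two-Duel-MW$(\epsilon,T)$

Initialize $p_1$ to be uniform on $[m]$. For $t=1,\dots,T$:

1. Set $z_t=(1-\epsilon)p_t+\frac\epsilon m\mathbf 1$. Play $x_t$, uniform in the ball of radius $r$ around $z_t$ in the affine hull of $\Delta_m$.
2. Independently draw $w,w'\sim\mathcal C_{z_t}$ and $\theta\sim\mathrm{Unif}[-M,M]$. Compute $C$ and $S$ from $w$ by (5).
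3. For $v\in\mathbb R^m$, let $\mathrm{probe}(v)$ denote $\mathrm{cmp}(x_t,x_t+\gamma a/\|a\|)$, where $a=v-(\sum_jv_j)z_t$.
4. Toss a fair coin.
   - Heads: $\hat g_t=-\frac\pi2\,S\cdot\mathrm{probe}(w)\cdot(-\mathrm{duel}(x_t,x_t))$.
   - Tails: $\hat g_t=-M\,C\cdot\mathrm{probe}(w+e^\theta w')\cdot\mathrm{probe}(w-e^\theta w')$.
5. Update $p_{t+1,j}\propto p_{t,j}\exp(\eta\hat g_{t,j})$.

**Theorem 9** (Two duels attain the ordinal limit). *Let $\mathcal D$ be the convex hull of $m$ points, and let*
$$T\ge\frac{64M^2e^{2/\epsilon}}{\epsilon^4\nu^4}\,m^2\log\frac m\delta .$$
*Against any adversary, with probability at least $1-\delta$, Alg. 1 achieves $\mathrm{Imp}\le1+11\epsilon$. In particular,*
$$\mathrm{Reg}\le\tfrac14+3\epsilon\qquad\text{and}\qquad\mathrm{Nash}\le e^{(1+11\epsilon)/e}.$$

**Remark 2.** On the simplex each round takes $O(m)$ arithmetic operations. Every queried point is coordinatewise at least $(1-2\epsilon)x_t$, so its utility is at least $(1-2\epsilon)u_t(x_t)$. Charging the learner for its queries therefore changes $\mathrm{Reg}$ and $\mathrm{Nash}$ by only $O(\epsilon)$.

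**Remark 3.** The self-duel gives both branches the same noise factor, so the algorithm does not need $\nu$. If the oracle instead answers ties by a fair coin, replace $-\mathrm{duel}(x_t,x_t)$ by the constant $2\nu$, which must then be known.

We use a standard fact, proved in Appendix B.

**Lemma 10.** *Let $c>0$, and let $g_t,\hat g_t\in\mathbb R^N$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\|\hat g_t\|_\infty\le\Lambda$, $\|g_t\|_\infty\le\Lambda/c$ and $\|\mathbb E[\hat g_t/c-g_t\mid\mathcal F_{t-1}]\|_\infty\le\epsilon_0$. Let $p_t\propto\exp(\eta\sum_{s<t}\hat g_s)$ with $\eta=\Lambda^{-1}\sqrt{2(\log N)/T}$. With probability at least $1-\delta$, for all $j$,*
$$\frac1T\sum_t(g_{t,j}-p_t\cdot g_t)\le2\epsilon_0+\frac{8\Lambda}c\sqrt{\frac{\log(N/\delta)}T}.$$

*Proof of Thm. 9.* Since $z_{t,j}\ge\epsilon/m$ and $\gamma\le r\le\epsilon z_{t,j}$, all queries are feasible and $|x_{t,j}-z_{t,j}|\le\epsilon z_{t,j}$. Define $n_t$ and $G_t$ from $(u_t,z_t,x_t)$ by (3) and (4). Put
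$$g_t=G_t-\phi(1)\mathbf 1,\qquad c=2\nu^2e^{-\lambda}.$$
Thm. 7 gives $\|\hat g_t\|_\infty\le\Lambda$, and Lem. 6 gives $\|g_t\|_\infty\le2m/\epsilon\le\Lambda/c$. Let $\mathcal F_{t-1}$ contain the earlier rounds and $f_t$. We bound the bias conditionally on it.

*Ideal probes.* Let $\ell_t$ be the tangent of $u_t$ at $x_t$. The derivative of $u_t$ at $x_t$ along $v-(\sum_jv_j)z_t$ equals $\ell_t(z_t)\,n_t\cdot v$. Suppose first that $\mathrm{probe}(v)$ has mean exactly $2\nu\,\mathrm{sign}(n_t\cdot v)$, and condition also on $x_t$.

If $n_t=0$, then $\mathbb E\hat g_t=0=g_t$. Otherwise let $\beta=n_t\cdot w$, $\beta'=n_t\cdot w'$ and $X=\log|\beta/\beta'|$. Averaging (7) over $\theta$ gives $\bar X/M$, where $\bar X$ is $X$ clipped to $[-M,M]$. The two answers are conditionally independent, so (1) gives
$$\mathbb E\hat g_{t,j}=-2\nu^2\,\mathbb E\Big[C_j\bar X+\frac\pi2S_j\,\mathrm{sign}\beta\Big].$$
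With $X$ in place of $\bar X$, this equals $cg_{t,j}$, by Thm. 7 and $\mathbb E[C_j\log|\beta'|]=0$.

A standard Cauchy variable $W$ has $\Pr(|\log|W||>s)\le\frac4\pi e^{-s}$. The scale of $\beta$ cancels in $X$, so $\Pr(|X|>s)\le3e^{-s/2}$ and $\mathbb E|X-\bar X|\le6e^{-M/2}$. Clipping therefore changes $\mathbb E\hat g_{t,j}/c$ by at most
$$e^\lambda\cdot\frac{2m}\epsilon\cdot6e^{-M/2}=\frac\epsilon2.$$

*Actual probes.* Given $\mathcal F_{t-1}$, the probe directions are independent of $x_t$. By Lem. 8, some noiseless comparison sign differs from its ideal value with probability at most $2\gamma m/r$. This changes $\mathbb E[\hat g_{t,j}\mid\mathcal F_{t-1}]$ by at most
$$4\nu^2\cdot2\Lambda\cdot\frac{2\gamma m}r=\frac{c\epsilon}2.$$

*Conclusion.* Lem. 10 applies with $\epsilon_0=\epsilon$, and our choice of $T$ makes its last term at most $\epsilon$. The shift $\phi(1)$ cancels. Since $p_t\le z_t/(1-\epsilon)$ and $G_t\ge0$, with probability $1-\delta$ every $y\in\Delta_m$ satisfies
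$$\frac1T\sum_ty\cdot G_t\le\frac1T\sum_tp_t\cdot G_t+3\epsilon\le\frac{1+2\epsilon}{1-\epsilon}+3\epsilon.$$
By Lem. 6, $\mathrm{Imp}$ is at most this bound divided by $1-2\epsilon$. For $\epsilon\le1/10$ that is at most $1+11\epsilon$. Lem. 1 gives the remaining claims. ∎

## 6. General Case: Other Convex Bodies

Running Alg. 1 on the net of Lem. 12 in Appendix A gives regret $1/4+O(\epsilon)$ and Nash ratio $e^{1/e}+O(\epsilon)$ with two duels on *every* convex body. The horizon is then exponential in $d$. We give two ways to make it polynomial. Recall that a *zonoid* is a limit of Minkowski sums of segments; Euclidean balls and cubes are examples.

**Theorem 11** (Beyond polytopes). *Let $\mathcal D\subset\mathbb R^d$ be a convex body. In each case below, $\mathrm{Imp}\le1+O(\epsilon)$ is achievable against any adversary, with probability $1-\delta$.*

*(a) The body is arbitrary, $\nu$ is known, $T\ge4d^2/\epsilon^4$, and each round has $O\big(d\nu^{-2}\log\frac d\epsilon\log\frac{dT}{\epsilon\delta}\big)$ duels.*

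*(b) The body is a zonoid, each round has two duels, and $T\ge C_\epsilon d^7\nu^{-4}\log(d/\delta)$, where $C_\epsilon$ depends only on $\epsilon$.*

*Proof sketch.* Rescale the gradient so that the affine function equal to $1$ at $x_t$ has minimum zero on $\mathcal D$, and run online gradient ascent. In (a), the gradient direction is recovered by bisection. In (b), the required rescaling involves the support function, which for a zonoid is the scale of a Cauchy projection. The complete proof is in Appendix C.

## 7. Conclusion and Perspective

Sign feedback on changing convex losses has an exact worst-case price: $1/4$ in average regret and $e^{1/e}$ in Nash ratio. Two duels per loss approach both constants at a polynomial horizon on simplices, balls and cubes. With one duel, no polynomial horizon on the simplex improves substantially on ignoring the feedback.

Three questions remain open. We do not know whether the exponential dependence on $1/\epsilon$ in Thm. 9 is necessary with two duels. We do not know whether two duels give a polynomial horizon on every convex body. Finally, the one-duel horizon on the simplex lies between $2^{\Omega(m^{1/4})}$ and $2^{\tilde O(m)}$, and its exponent is undetermined.

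# Supplementary Material

By John's theorem, every convex body has an affine image with $\mathcal B\subseteq\mathcal D\subseteq d\mathcal B$. A centrally symmetric body has such an image centered at the origin. The problem is affinely invariant, so we assume this position when treating general bodies.

## A. Appendix for Sec. 3

### A.1. Proof of Thm. 3(b)

**Lemma 12.** *Every utility satisfies $u(0)\ge u(y)/(d+1)$ for all $y\in\mathcal D$. There is also a set $\mathcal N\subset\mathcal D$ of size $N\le(3d/\epsilon)^d$ such that each $y\in\mathcal D$ has a point $y'\in\mathcal N$ with $u(y')\ge(1-\epsilon)u(y)$ for every utility $u$.*

*Proof.* For the first claim, write $0=\frac1{d+1}y+\frac d{d+1}(-y/d)$ and note that $-y/d\in\mathcal D$. For the second, take an $\epsilon$-net of $\mathcal D$. A net point within $\epsilon$ of $(1-\epsilon)y$ has the form $(1-\epsilon)y+\epsilon v$ with $v\in\mathcal B\subseteq\mathcal D$. Both claims follow from concavity and nonnegativity. ∎

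Run multiplicative weights on $\mathcal N$. In round $t$, draw $a\sim p_t$ and a uniform $a'\in\mathcal N$, and set $\hat g_t(y)=N\,\mathbf 1(y=a')\,\mathrm{cmp}(a,a')$. Its mean is $2\nu g_t(y)$, where
$$g_t(y)=\mathbb E_{a\sim p_t}\,\mathrm{sign}(u_t(y)-u_t(a)).$$
Antisymmetry gives $p_t\cdot g_t=0$. Apply Lem. 10 with $\Lambda=N$, $c=2\nu$ and $\epsilon_0=0$. At the stated horizon, with probability $1-\delta$, we get $\frac1T\sum_tg_t(y)\le\epsilon$ for all $y\in\mathcal N$.

Fix $y\in\mathcal N$ and let $q_t=\Pr_{a\sim p_t}(u_t(a)\ge u_t(y))$. Since $g_t(y)\ge1-2q_t$, the average of $1-q_t$ is at most $(1+\epsilon)/2$. Play $x_t=(1-\theta)\,\mathbb E_{a\sim p_t}a$. By concavity and Lem. 12,
$$u_t(x_t)\ge\Big((1-\theta)q_t+\frac\theta{d+1}\Big)u_t(y).$$
With $\theta=0$, the regret against $y$ in round $t$ is at most $1-q_t$. With $\theta=1/2$, convexity in $q_t\in[0,1]$ gives
$$\log R_t(y)\le\log2-\log\Big(q_t+\frac1{d+1}\Big)\le\log2+(1-q_t)\log(d+1).$$
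Passing from $\mathcal N$ to $\mathcal D$ by Lem. 12, the two choices give $\mathrm{Reg}\le\frac12+\frac32\epsilon$ and $\mathrm{Nash}\le2(d+1)^{(1+\epsilon)/2}/(1-\epsilon)$, respectively. Replace $\epsilon$ by a small constant multiple of $\epsilon/\log(d+1)$. ∎

### A.2. Proof of Thm. 5

Let $k=\lfloor m/q\rfloor\ge m/(2q)$, and label $kq$ vertices by $[k]\times[q]$. Hide a uniform $Y\in[q]^k$, and let $y^*$ be uniform on the vertices $(i,Y_i)$. In each round draw uniform $i\in[k]$ and $a\in[q]$. Take $u(x)=x_{i,Y_i}$ or $u(x)=(1+x_{i,a})/2$ with equal probability.

Fix the history and the learner's internal randomness. Let $W(o\mid i,a)$ be the probability of the answer string $o\in\{\pm1\}^b$ when points are ordered by coordinate $(i,a)$. Put $W_i(o)=\frac1q\sum_aW(o\mid i,a)$. The law of the answers is
$$P(o)=\frac1{2k}\sum_i\big(W(o\mid i,Y_i)+W_i(o)\big).$$
Let $P^i$ be obtained by replacing $W(o\mid i,Y_i)$ with $W_i(o)$; it does not depend on $Y_i$. We have $P^i(o)\ge\frac1{2k}\sum_lW_l(o)$ and $(W(o\mid i,Y_i)-W_i(o))^2\le qW_i(o)$. Therefore
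$$\sum_i\mathrm{KL}(P\|P^i)\le\sum_i\sum_o\frac{(P(o)-P^i(o))^2}{P^i(o)}\le\frac{2^bq}{2k}.$$
Compare the true transcript before round $t$ with the transcript generated using $P^i$ in every round. By the chain rule and Pinsker's inequality, their total variation distance, averaged over $i$, is at most $\sqrt{t2^bq/(4k^2)}\le1/q$.

Let $X_i=\sum_ax_{t,(i,a)}$ and $\pi_i=x_{t,(i,Y_i)}/X_i$, with $\pi_i=1/q$ if $X_i=0$. Under the modified law, $Y_i$ is independent of $x_t$, so $\mathbb E\pi_i=1/q$. Under the true law, $\frac1k\sum_i\mathbb E\pi_i\le2/q$.

For a utility of the first kind, $R_t(y^*)=1/(kX_i\pi_i)$. Apply Jensen's inequality separately to $\log(kX_i)$ and $\log\pi_i$. Since $\sum_iX_i\le1$, the expected log ratio is at least $\log(q/2)$. For the second kind, $R_t(y^*)\ge1/2$. Altogether $\mathbb E\log R_t(y^*)\ge\frac12\log(q/4)$. ∎

## B. Appendix for Sec. 5

**Proof of Lem. 10.** The standard exponential weights bound (Cesa-Bianchi & Lugosi, 2006, Thm. 2.2) holds for every sequence in $[-\Lambda,\Lambda]^N$:
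$$\sum_t(\hat g_{t,j}-p_t\cdot\hat g_t)\le\frac{\log N}\eta+\frac{\eta T\Lambda^2}2=\Lambda\sqrt{2T\log N}.$$
The variables $(e_j-p_t)\cdot(g_t-\hat g_t/c)$ lie in $[-4\Lambda/c,4\Lambda/c]$ and have conditional mean at most $2\epsilon_0$. By the Azuma–Hoeffding inequality and a union bound, with probability $1-\delta$ their sum is at most $2\epsilon_0T+4\sqrt2\,(\Lambda/c)\sqrt{T\log(N/\delta)}$ for all $j$. Add the first bound divided by $c$, and use $5\sqrt2\le8$. ∎

## C. Appendix for Sec. 6

**Proof of Thm. 11.** Maintain $z_t\in\mathcal D'=(1-2\epsilon)\mathcal D$, and play $x_t$ uniform in $z_t+\epsilon^2\mathcal B$. Then $x_t+\epsilon\mathcal B\subseteq\mathcal D$. Let $n_t=\nabla u_t(x_t)$ and
$$h_t(n)=\max_{y\in\mathcal D}n\cdot(x_t-y),\qquad g_t=\frac{n_t}{h_t(n_t)},\qquad \ell_t(y)=1+g_t\cdot(y-x_t),$$
with $g_t=0$ if $n_t=0$. Then $\|g_t\|\le1/\epsilon$ and $\ell_t\ge0$ on $\mathcal D$. The inequalities $0\le u_t(y)\le u_t(x_t)+n_t\cdot(y-x_t)$ give $u_t(x_t)\ge h_t(n_t)$, and hence
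$$R_t(y)\,\mathbf 1(R_t(y)>1)\le\ell_t(y).$$

It suffices to ensure, for some weights $\theta_t\in[1-2\epsilon,1+2\epsilon]$, that
$$\sum_t\theta_t\,g_t\cdot(y'-z_t)\le3\epsilon T\qquad\text{for all }y'\in\mathcal D'. \tag{8}$$
Indeed, take $y'=(1-2\epsilon)y$. Then $\ell_t(y')\ge(1-2\epsilon)\ell_t(y)$ because $\ell_t(0)\ge0$. Also $|g_t\cdot(x_t-z_t)|\le\epsilon$. So (8) gives
$$(1-2\epsilon)^2\sum_t\ell_t(y)\le\sum_t\theta_t\ell_t(y')\le(1+2\epsilon)(1+\epsilon)T+3\epsilon T,$$
and thus $\mathrm{Imp}\le1+O(\epsilon)$.

We update $z_t$ by projected online gradient ascent on estimates $\hat g_t$. On a set of diameter $2d$, with $\|\hat g_t\|\le\Gamma$, its regret is at most $2d\Gamma\sqrt T$ (Zinkevich, 2003). Below, *probing* $a$ means asking $\mathrm{cmp}(x_t,x_t+\gamma a/\|a\|)$ for a sufficiently small $\gamma$.

**Case (a).** We recover the direction of $n_t$ from signs of inner products, as is standard (see Karabag et al., 2021). First find the coordinate signs, which also detects $n_t=0$. Next find a coordinate $i$ of largest magnitude by $d-1$ comparisons. Then bisect each ratio $|n_{t,j}|/|n_{t,i}|$.

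This determines $n_t/\|n_t\|$ within $\epsilon^3/(3d^2)$ using $O(d\log(d/\epsilon))$ signs. All directions used lie in a finite set fixed in advance. By Lem. 8 and a union bound, for small $\gamma$ all noiseless comparisons in all rounds have their ideal signs, with probability $1-\delta/2$. Repeating each probe $O(\nu^{-2}\log\frac{dT}{\epsilon\delta})$ times distinguishes the means $0$ and $\pm2\nu$, with total failure probability $\delta/2$.

On unit vectors, $h_t$ is at least $\epsilon$ and is $2d$-Lipschitz. So $n\mapsto n/h_t(n)$ is $(3d/\epsilon^2)$-Lipschitz there. We obtain $\hat g_t$ with $\|\hat g_t-g_t\|\le\epsilon/d$ and $\|\hat g_t\|\le1/\epsilon$. With $\theta_t=1$, the left side of (8) is at most $2\epsilon T+2d\sqrt T/\epsilon\le3\epsilon T$.

**Case (b).** The support function of a centered zonoid has the form $h(n)=\int|n\cdot v|\,d\mu(v)$ for a finite measure $\mu$ on the sphere. Hence there is a symmetric $1$-stable random vector $w$ with $\mathbb Ee^{iw\cdot n}=e^{-h(n)}$.

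Put $N=n_t/h(n_t)$, or $N=0$ if $n_t=0$, and put $a=N\cdot z_t$. Then
$$\|N\|\le1,\qquad|a|\le1-2\epsilon,\qquad g_t=N/(1+N\cdot x_t).$$
When $N\ne0$, the variable $N\cdot w$ is standard Cauchy. So in all cases an ideal probe of $w+v$ has mean $2\nu\cdot\frac2\pi\arctan(N\cdot v)$.

Consider the closed span in $C[-1,1]$ of the functions $a\mapsto1/(1+\sigma a^2)$, $\sigma\ge0$. It contains all even monomials, by repeated differentiation at $\sigma=0$. By Weierstrass' theorem, finite combinations therefore approximate $1/(1-a^2)$ uniformly on $|a|\le1-2\epsilon$. Also $\arctan(s_0a)/s_0\to a$ uniformly as $s_0\to0$. So there are $J,b_l,s_l$, depending only on $\epsilon$, such that
$$\psi(a)=\Big(\sum_{l=1}^J\frac{b_l}{1+s_l^2a^2}\Big)\Big(1-\frac{\arctan(s_0a)}{s_0}\Big)$$
satisfies $|(1+a)\psi(a)-1|\le\epsilon$ on that interval. Since $|N\cdot x_t-a|\le\epsilon^2$ and $1+a\ge2\epsilon$, we have $\psi(a)N=\theta_tg_t$ with $\theta_t\in[1-2\epsilon,1+2\epsilon]$.

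We estimate the two factors with one duel each, using independent copies $w,w'$. Let $\kappa=\epsilon/(4d\|b\|_1)$.

- *First duel.* Draw uniform $l\in[J]$, $i\in[d]$ and $\sigma\in\{\pm1\}$. Probe $w+s_lz_t+\sigma\kappa e_i$, and multiply the answer by $\pi Jd\,b_l\sigma e_i/(2\kappa)$. The ideal mean is a combination of central differences of $\arctan$. Since $|\arctan''|\le1$, it equals $2\nu\big(\sum_l\frac{b_l}{1+s_l^2a^2}N+\xi\big)$ with $\|\xi\|\le\kappa\|b\|_1$.
- *Second duel.* With equal probability, output $-2\,\mathrm{duel}(x_t,x_t)$, or output $-\pi/s_0$ times a probe of $w'+s_0z_t$. The ideal mean is $2\nu(1-\arctan(s_0a)/s_0)$.

Let $\hat g_t$ be the product of the two outputs, so $\|\hat g_t\|\le C_\epsilon d^2$. With ideal probes, its mean given $x_t$ is within $4\nu^2\cdot\epsilon/(2d)$ of $4\nu^2\theta_tg_t$. Given $z_t$, the directions are independent of $x_t$. By Lem. 8, for small $\gamma$ the error $X_t=\theta_tg_t-\hat g_t/(4\nu^2)$ therefore satisfies
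$$\|\mathbb E[X_t\mid\mathcal F_{t-1}]\|\le\epsilon/d,\qquad\|X_t\|\le C_\epsilon d^2/\nu^2.$$

Apply the Azuma–Hoeffding inequality to each coordinate of the centered $X_t$, and to its inner product with $z_t$. Together with the regret of gradient ascent, this bounds the left side of (8), uniformly in $y'$ and with probability $1-\delta$, by
$$2\epsilon T+C_\epsilon d^{7/2}\nu^{-2}\sqrt{T\log(d/\delta)}.$$
This is at most $3\epsilon T$ at the stated horizon, after enlarging $C_\epsilon$. ∎
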